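# Multiclass Boosting and a Sharp Threshold for Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting algorithm builds an accurate classifier by repeatedly calling a learner for a simple base class. Brukhim, Hazan, Moran, Mukherjee and Schapire studied this task with $k$ labels, margin $\gamma$, and a weak learner that minimizes ordinary classification error. They proved a trade-off for plurality-vote boosters: $\Omega(k\epsilon_w)$ calls are needed if the learner has excess error $\epsilon_w$, and $\Omega(k/m_w)$ calls are needed if it receives $m_w$ examples per call.

We show that the true cost is governed by a threshold. For base classes of Natarajan dimension $d$, the number of calls jumps from $\tilde O(1/\gamma^2)$ to $k^{\Theta(d)}$ when $\epsilon_w$ crosses $\gamma/k$. As $\gamma\to0$, this location is exact, including the leading constant. For an empirical risk minimizer, the same jump occurs at $m_w=\Theta(dk\log k/\gamma^2)$, which also improves the known upper bound on $m_w$ by a factor of $k$. Up to constant factors in the thresholds, the lower bounds extend to boosters with arbitrary aggregation rules, unless they use $k^{\Omega(d)}$ training examples.

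## 1 Introduction

Boosting reduces a hard prediction problem to a sequence of easy ones. The reduction is useful only if the sequence is short and each problem in it really is easy. With two labels, both goals can be met at once. We ask when this remains true for a large number $k$ of labels.

**The Weak Learning Assumption.** We use the model of Brukhim et al. [7]. The target is a weighted plurality vote, with margin $\gamma$, over an unknown base class $\mathcal H$ of Natarajan dimension at most $d$. The booster reaches $\mathcal H$ only through an agnostic learner for the classification loss. The demand placed on this learner is measured by its excess error $\epsilon_w$, or by the number $m_w$ of examples in a call.

The algorithm of [7] makes $\tilde O(1/\gamma^2)$ calls, with $\epsilon_w$ of order $\gamma/k$ or $m_w=O(dk^2\log k/\gamma^2)$. Their main theorem states that a booster that outputs a plurality vote needs
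$$T=\Omega(k\epsilon_w)\qquad\text{or, respectively,}\qquad T=\Omega(k/m_w)\tag{1}$$
calls. These bounds never exceed order $k$, and they are vacuous when $\epsilon_w\le1/k$ or $m_w\ge k$. They leave open whether a moderate number of extra calls can compensate for a much weaker learner.

### 1.1 Contributions

We show that extra calls do not help until there are $k^{\Omega(d)}$ of them. The table summarizes the results for plurality-vote boosters. Here $\eta>0$ is any constant, $\gamma$ is small in terms of $\eta$, $k\ge1/\gamma$, $d\ge65$, and $c,C$ are absolute constants.

| Weak learner | $O(\gamma^{-2}\log(dk))$ calls suffice if | $k^{\Omega(d)}$ calls are needed if |
|---|---|---|
| Excess error $\epsilon_w$ | $\epsilon_w\le(1-\eta)\gamma/k$, by [7] | $\epsilon_w\ge(1+\eta)\gamma/k$ |
| Empirical risk minimizer | $m_w\ge Cdk\log k/\gamma^2$ | $m_w\le cdk\log k/\gamma^2$ |
| Standard PAC learner | $m_w\ge Cdk^2\log k/\gamma^2$, by [7] | $m_w\le cdk^2\log k/\gamma^2$ |

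**An Impossibility Result.** The right column is our main result, Theorem 8. For every constant $r$, it gives a class of constant dimension that forces more than $k^r$ calls, even in a range where (1) says nothing. It also covers boosters that output an arbitrary function, if $1+\eta$ is replaced by $5$ and the training set has at most $k^r$ examples. Theorem 10 treats small dimensions and arbitrarily large training sets. In dimension $2$, which is that of the construction in [7], it improves (1) to $\Omega(k^2\epsilon_w^2/\gamma)$ and $\Omega(k^2/(\gamma m_w^2))$.

**Matching Algorithms.** Theorem 7 gives the new upper bound in the table. It also shows that $k^{O(d)}$ calls suffice as soon as $\epsilon_w\le\gamma/(C\log k)$, or an empirical risk minimizer accepts $Cd\log k/\gamma$ examples. Thus a learner that narrowly misses the threshold is, up to the constant in the exponent, no more useful than one that is almost $k$ times weaker.

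### 1.2 Related work

The closest work is [7]. From it we take the model, the reduction (2) below, and the idea of hiding necessary hypotheses behind labels that the booster cannot guess. The margin condition is due to Mukherjee and Schapire [11]. Boosting over a simple base class was studied in the binary case by Alon et al. [1].

Later work sought to avoid the dependence on $k$. Brukhim, Daniely, Mansour and Moran [5] do so under a different assumption, in which the learner must exploit a list of candidate labels; see [3] for further weak learning conditions. Brukhim, Hanneke and Moran [6] give a booster based on list learning whose output is not a plurality vote, and report sample and oracle bounds independent of $k$. Theorems 8 and 10 rule out such bounds when an unknown class is accessed only through the oracles of Section 2. We have not compared the formal assumptions of [6] with this model, and we make no claim about their theorem.

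Daskalakis and Golowich [8] prove a lower bound of order $\log k/\log\log k$ on the cost of realizable multiclass learning with an ERM oracle. Karbasi and Larsen [10], in their lower bound for parallel binary boosting, answer queries with random hypotheses and treat concentrated and spread-out queries separately. Our proof uses both of these ideas.

## 2 Background

Let $\mathcal X$ be finite or countable, let $k\ge2$, and let $\mathcal H\subseteq[k]^{\mathcal X}$. The *plurality vote* of a distribution $\lambda$ over $\mathcal H$ maps $x$ to a label $\ell$ that maximizes $\mathbb P_{h\sim\lambda}[h(x)=\ell]$, with ties broken by a fixed rule. Write
$$\sigma_h(x,y,\ell)=\mathbb 1[h(x)=y]-\mathbb 1[h(x)=\ell].$$

**Definition 1** ([7, 11]). *A sample $S$ is $\gamma$-realizable if some distribution $\lambda$ over $\mathcal H$ has $\mathbb E_{h\sim\lambda}\,\sigma_h(x,y,\ell)\ge\gamma$ for all $(x,y)\in S$ and $\ell\ne y$. A distribution $\mathbf D$ is $\gamma$-realizable if all samples from it are.*

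The accuracy of $h$ under a distribution $w$ on $\mathcal X\times[k]$ is $w(h)=\sum_xw(x,h(x))$. We identify a list of examples with its empirical distribution. We consider three kinds of weak learner, all with outputs in $\mathcal H$.

1. An *$\epsilon_w$-accurate oracle* receives a finitely supported $w$ and returns $h$ with $w(h)\ge\max_{g\in\mathcal H}w(g)-\epsilon_w$. This is boosting by reweighting.
2. An *ERM oracle* receives a list of at most $m_w$ examples and returns a hypothesis of maximum accuracy on it. This is boosting by resampling.
3. A *standard PAC learner* also receives a list of at most $m_w$ examples. Its only guarantee is agnostic PAC learning with the usual sample complexity $C_0(d\ln k+\ln(1/\delta))/\epsilon^2$, where $C_0$ is a sufficiently large absolute constant.

### 2.1 Dimensions and uniform convergence

The *Natarajan dimension* $d_N(\mathcal H)$ is the largest $t$ such that the restriction of $\mathcal H$ to some $t$ points contains a product of $t$ two-element sets.

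The *DS dimension* $d_{DS}(\mathcal H)$ is the largest $t$ such that the restriction to some $t$ points contains a nonempty set $F$ with the following property. For each $u\in F$ and each coordinate $i$, some member of $F$, called an $i$-neighbor of $u$, differs from $u$ exactly at $i$. Clearly $d_N\le d_{DS}$. Classes of bounded DS dimension are learnable from a number of examples independent of $k$ [4].

The *graph dimension* is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathcal H$.

Besides Sauer's lemma and the Hoeffding and Chernoff bounds, we use two published results.

**Lemma 2** (Haussler and Long [9]). *If $d_N(\mathcal H)\le d$, then $\mathcal H$ has at most $\sum_{i\le d}\binom Ni\binom k2^i$ restrictions to any $N$ points. This is at most $(eNk^2)^d$, and at most $(eNk^2/d)^d$ when $N\ge d$.*

**Lemma 3** (Vapnik and Chervonenkis; see [2, Theorem 5.1]). *Let $\mathcal E$ be a family of events with growth function $\Pi$. Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and let $\Lambda\ge\ln\Pi(2N)+\ln(4/\beta)$. Each of the following holds with probability at least $1-\beta$, simultaneously for all $E\in\mathcal E$:*

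*(a) $P(E)-P_N(E)\le2\sqrt{P(E)\Lambda/N}$, and hence $P(E)\le2P_N(E)+4\Lambda/N$.*

*(b) $P_N(E)-P(E)\le2\sqrt{P_N(E)\Lambda/N}$, and hence $P_N(E)\le2P(E)+4\Lambda/N$.*

## 3 The boosting procedure: algorithm and analysis

In this section and the next, $d_N(\mathcal H)\le d$ with $d\ge1$, and $k\ge1/\gamma$. Let $S=((x_i,y_i))_{i\le m}$ be $\gamma$-realizable. For a distribution $\tilde{\mathcal D}$ over pairs $(i,\ell)$ with $\ell\ne y_i$, set
$$\operatorname{edge}(h)=\mathbb E_{(i,\ell)\sim\tilde{\mathcal D}}\,\sigma_h(x_i,y_i,\ell).$$
Averaging over $\lambda$ shows that some $h\in\mathcal H$ has edge at least $\gamma$.

All our upper bounds use the following fixed-step version of the algorithms in [12, 7]. They differ only in the search subroutine.

---

**Algorithm 1** Multiclass boosting with target edge $\theta\in(0,1]$

1. Let $\tilde{\mathcal D}_1$ be uniform, and set $T_0=\lceil4\ln(mk)/\theta^2\rceil$.
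2. For $t=1,\dots,T_0$:
   - Repeat the search subroutine until it returns $h_t$ with edge at least $\theta$ under $\tilde{\mathcal D}_t$.
   - Set $\tilde{\mathcal D}_{t+1}(i,\ell)\propto\tilde{\mathcal D}_t(i,\ell)\exp\big(-\tfrac\theta2\sigma_{h_t}(x_i,y_i,\ell)\big)$.
3. Output the unweighted plurality vote of $h_1,\dots,h_{T_0}$.

---

**Lemma 4.** *The output of Algorithm 1 is consistent with $S$. If $S\sim\mathbf D^m$, then with probability at least $1-\delta$ its error under $\mathbf D$ is at most $4\big(dT_0\ln(2emk^2)+\ln(4/\delta)\big)/m$.*

Edges are related to accuracies by the reduction of [7, Lemma 2]. Draw $(i,\ell)\sim\tilde{\mathcal D}$ and a uniform $j\in[k]$. Output $(x_i,j)$ if $j\ne\ell$, and $(x_i,y_i)$ otherwise. Given $(i,\ell)$, the label $y_i$ has probability $2/k$, the label $\ell$ has probability $0$, and every other label has probability $1/k$. The resulting distribution $w$ therefore satisfies
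$$w(h)=\frac{1+\operatorname{edge}(h)}k.\tag{2}$$
Consequently, one call with $\epsilon_w\le(1-\eta)\gamma/k$ gives edge at least $\eta\gamma$. A standard PAC learner gives edge $\gamma/2$ with probability at least $1/2$ from $O(dk^2\ln k/\gamma^2)$ examples. These are the upper bounds of [7].

## 4 Sample and oracle complexity upper bounds

### 4.1 The sample complexity of an ERM weak learner

By (2), every hypothesis has accuracy at most $2/k$. Empirical accuracies therefore have small variance, which saves a factor of $k$.

**Lemma 5.** *For a sufficiently large absolute constant $C$, an ERM given $\lceil Cdk\ln k/\gamma^2\rceil$ independent examples from the distribution $w$ in (2) returns a hypothesis with edge at least $\gamma/2$, with probability at least $1/2$.*

### 4.2 The oracle complexity of boosting a coarse learner

A much weaker oracle can still be used to list an approximate cover of $\mathcal H$. We adapt the standard method of extending labelings one point at a time.

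**Lemma 6.** *Let $N=\lceil Cd\ln k/\gamma\rceil$ for a sufficiently large absolute constant $C$. Suppose that the oracle is $(d/N)$-accurate, or is an ERM oracle with $m_w\ge N$. Then $k^{O(d)}$ calls suffice to find a hypothesis with edge at least $\gamma/2$, with probability at least $1/2$.*

**Theorem 7.** *(**Upper bounds**) There is an absolute constant $C$ such that the following holds. Let $\mathbf D$ be $\gamma$-realizable, $S\sim\mathbf D^m$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 with $\theta=\gamma/2$ outputs a plurality vote of error*
$$O\left(\frac{d\gamma^{-2}\ln^2(mk)+\ln(1/\delta)}m\right),$$
*using either*

1. *$O(\gamma^{-2}\ln(mk/\delta))$ calls to an ERM oracle with $m_w\ge Cdk\ln k/\gamma^2$, or*
2. *$k^{O(d)}\ln(m/\delta)$ calls to an $\epsilon_w$-accurate oracle with $\epsilon_w\le\gamma/(C\ln k)$, or to an ERM oracle with $m_w\ge Cd\ln k/\gamma$.*

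## 5 Matching Lower Bounds

### 5.1 Model definition

A *booster* knows $\mathcal X$ and all parameters, but not $\mathcal H$. It receives a training set $S\sim\mathbf D^m$ and a random string $\mathcal R$, makes at most $T$ adaptive calls, and outputs a function from $\mathcal X$ to $[k]$. Its queries may involve any points and labels, and its lists need not be independent samples. It sees each returned hypothesis on all of $\mathcal X$, and its computation is unlimited.

A *plurality booster* must output a weighted plurality vote of the returned hypotheses. This is the restriction imposed in [7].

### 5.2 Results

**Theorem 8.** *(**Lower bound**) Let $d\ge65$, $r=\lfloor d/13\rfloor$, $0<\gamma\le1/800$ and $k\ge1/\gamma$. Consider any one of the following kinds of weak learner:*

- *an $\epsilon_w$-accurate oracle with $\epsilon_w\ge5\gamma/k$;*
- *an ERM oracle with $m_w\le rk\ln k/(40\gamma^2)$;*
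- *a standard PAC learner with $m_w\le dk^2\ln k/(25\gamma^2)$.*

*In each case below, for every booster that makes at most $k^r$ calls there are a class $\mathcal H$ with $d_N(\mathcal H)\le d_{DS}(\mathcal H)\le d$ and $|\mathcal H|\le k^d$, a weak learner of that kind, and a $\gamma$-realizable $\mathbf D$, such that the stated error bound holds with probability at least $0.99$ over $S$ and $\mathcal R$.*

1. *An arbitrary booster with $m\le k^r$ has error at least $0.49$.*
2. *A plurality booster has error at least $1/256$, even if it is told $\mathbf D$.*
3. *Let $\eta\in(0,1]$ and $\gamma\le(\eta/30)^3$, and relax the condition on the accurate oracle to $\epsilon_w\ge(1+\eta)\gamma/k$. With this oracle, a plurality booster has error at least $\eta^2/2304$, even if it is told $\mathbf D$.*

Together with the upper bounds, this determines both the thresholds and the cost of missing them.

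**Corollary 9.** *(**Sharp thresholds**) Fix $\eta\in(0,1)$, and let $d\ge65$, $\gamma\le(\eta/30)^3$ and $k\ge1/\gamma$. Let $T^*$ be the least number of calls with which a plurality booster guarantees error below $\eta^2/2304$ with probability at least $1/2$, for all classes with $d_N\le d$ and all $\gamma$-realizable distributions. There are absolute constants $c,C>0$ such that:*

1. *For accurate oracles, $T^*=O_\eta(\gamma^{-2}\ln(dk))$ if $\epsilon_w\le(1-\eta)\gamma/k$, whereas*
$$T^*=k^{\Theta(d)}\quad\text{if}\quad\frac{(1+\eta)\gamma}k\le\epsilon_w\le\frac\gamma{C\ln k}.$$
2. *For ERM oracles, $T^*=O(\gamma^{-2}\ln(dk))$ if $m_w\ge Cdk\ln k/\gamma^2$, whereas*
$$T^*=k^{\Theta(d)}\quad\text{if}\quad\frac{Cd\ln k}\gamma\le m_w\le\frac{cdk\ln k}{\gamma^2}.$$

The lower bounds here are parts 2 and 3 of Theorem 8. The upper bounds follow from Theorem 7, and from Lemma 4 with (2), by taking $m$ polynomial in $dk$.

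A second construction covers every dimension and every training set size. Its graph dimension is bounded, so every ERM learns the base class from a number of examples independent of $k$.

**Theorem 10.** *(**Lower bound in every dimension**) Let $d\ge1$, $k\ge3$, $0<\gamma\le1/4$ and $J=\lfloor1/(2\gamma)\rfloor$. Consider an arbitrary booster with any fixed training set size $m$. Suppose that it makes*
$$T\le\frac{\big(J(k-2)\epsilon_w\big)^d}{20J}\qquad\text{or}\qquad T\le\frac{d!}{20J}\left(\frac{J(k-2)}{m_w}\right)^d$$
*calls to an $\epsilon_w$-accurate oracle or an ERM oracle, respectively. Then there are a class of Natarajan dimension at most $d$ and graph dimension at most $2d$, such an oracle, and a $\gamma$-realizable distribution, for which its error is at least $0.49$ with probability at least $0.8$.*

### 5.3 Proof overview

We outline the proof of Theorem 8 informally; the full argument is in Appendix C. The target uses only the labels $1$ and $2$. The other labels are *fillers*, and predicting a random filler is in effect an abstention.

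The class contains many random *decoys*, whose correct and incorrect votes cancel on average. It also contains a smaller number of *hidden* hypotheses. A hidden hypothesis is a fresh decoy in which some incorrect votes, at about a $\gamma$ fraction of the points, have been replaced by fillers. The hidden hypotheses supply the margin, and the oracle avoids them whenever it can.

**The decoys form a net.** Accuracy is a linear function of the indicator vector of a hypothesis. With enough decoys, uniform convergence for halfspaces shows that a fresh decoy is very unlikely to beat the best existing one. This holds for all queries at once, so adaptivity does not help the booster.

**Heavy and light pairs.** It remains to compare a hidden hypothesis with a fresh decoy. Call a point–filler pair *heavy* if the query gives it weight at least $1/K$, where $K$ is about $dk\ln k/\gamma^2$. There are at most $K$ such pairs, and the replacements that land on them change the law of the hypothesis too little to make a rare event likely. The replacements that land on light pairs add an accuracy that is concentrated near a value of about $\gamma/k$ at most. This gives the first threshold. A list of at most $K$ examples puts no weight on light pairs, which gives the second.

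## 6 Conclusion

When a base class is accessed through a classification-loss learner, accuracy of order $\gamma/k$ cannot be exchanged for a moderate number of extra calls. Past the threshold, exhaustive search is optimal up to the constant in the exponent. We have not determined that constant. For boosters with arbitrary outputs, we have located the accuracy threshold only within a factor of $5$, and Theorem 8 requires $m\le k^{\lfloor d/13\rfloor}$.

## A Omitted proofs of Section 3

### A.1 Proof of Lemma 4

Since $e^u\le1+u+u^2$ for $|u|\le1$, the normalizing factor in each round is at most $1-\theta^2/2+\theta^2/4\le e^{-\theta^2/4}$. Each final weight is at most $1$. Hence, for all $i$ and $\ell\ne y_i$,
$$\frac1{m(k-1)}\exp\Big(-\frac\theta2\sum_t\sigma_{h_t}(x_i,y_i,\ell)\Big)\le e^{-T_0\theta^2/4}\le\frac1{mk}.$$
The sum is therefore positive, so $y_i$ receives strictly more votes than $\ell$.

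By Lemma 2, unweighted votes of $T_0$ members of $\mathcal H$ have at most $(2emk^2)^{dT_0}$ restrictions to $2m$ points. Applying Lemma 3(a) to their error events gives the error bound. ∎

## B Omitted proofs of Section 4

### B.1 Proof of Lemma 5

Let $N$ be the sample size and $w_N$ the empirical distribution. Since $1/\gamma\le k$, we have $N/d\le2Ck^4$. Apply both parts of Lemma 3, with $\beta=1/4$, to the events $\{(x,y):h(x)=y\}$. By Lemma 2 we may take $\Lambda=d\ln(4eCk^6)+\ln16$. For large $C$, this gives $\Lambda/N\le\gamma^2/(400k)$.

With probability at least $1/2$, both parts hold. Equation (2) gives $w(h)\le2/k$, so $w_N(h)\le5/k$ by part (b). Thus every $h\in\mathcal H$ satisfies
$$|w_N(h)-w(h)|\le2\sqrt{\frac5k\cdot\frac{\gamma^2}{400k}}\le\frac\gamma{4k}.$$
The ERM is within $\gamma/(2k)$ of the best accuracy under $w$. By (2), its edge is at least $\gamma/2$. ∎

### B.2 Proof of Lemma 6

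Let $\mu$ be the law of $x_i$ when $(i,\ell)\sim\tilde{\mathcal D}$, and draw $x'_1,\dots,x'_N$ independently from $\mu$. Let $U_0$ contain only the empty string. For $j=1,\dots,N$, consider every string $u\in[k]^j$ that extends a member of $U_{j-1}$. Query the list $(x'_1,u_1),\dots,(x'_j,u_j)$, and put $u$ in $U_j$ if the answer makes at most $d$ mistakes on it. At the end, return an answer of maximum edge.

*Number of calls.* Each member of $U_j$ is within Hamming distance $d$ of a restriction of $\mathcal H$. Hence
$$|U_j|\le(eNk^2/d)^d(eNk/d)^d.$$
Since $N/d\le2Ck^2$, the total number $k\sum_{j<N}|U_j|$ of calls is $k^{O(d)}$.

*Correctness.* Let $h^*$ have edge at least $\gamma$. On a list labeled by $h^*$, an ERM makes no mistakes, and a $(d/N)$-accurate oracle makes at most $d$. So every prefix of the labeling of $h^*$ is kept, and some answer $g$ differs from $h^*$ on at most $d$ of the $N$ points.

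Apply Lemma 3(a), with $\beta=1/2$, to the events $\{x:h(x)\ne h'(x)\}$ for $h,h'\in\mathcal H$. We may take $\Lambda=2d\ln(4eCk^4)+\ln8$. For large $C$, with probability at least $1/2$,
$$\mu(g\ne h^*)\le\frac{2d+4\Lambda}N\le\frac\gamma4.$$
In that case $\operatorname{edge}(g)\ge\gamma-2\mu(g\ne h^*)\ge\gamma/2$. ∎

### B.3 Proof of Theorem 7

Use Lemma 5 or Lemma 6 as the search subroutine. Conditionally on the past, each run succeeds with probability at least $1/2$. By the Chernoff bound, $O(T_0+\ln(1/\delta))$ runs suffice with probability at least $1-\delta/2$. Since $1/\gamma\le k$, this gives the stated numbers of calls. The error bound is Lemma 4 with $\delta/2$ in place of $\delta$. ∎

## C Lower Bounds: Omitted proofs of Section 5

### C.1 The construction of $\mathcal H$

Fix integers $r\ge5$ and $B\ge2$, and assume that $\gamma\le1/(100B^3)$ and $k\ge1/\gamma$. In particular, $k\ge100B^3\ge800$. Call the labels $1,2$ *real*, and call the other $q=k-2$ labels *fillers*. Set
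$$L=k^r,\quad n=L^2,\quad M=L^{10},\quad p=\frac1{2(B-1)},\quad\rho=\frac{B+1}{B-1}\gamma,\quad K=\frac{q\ln L}{2B\rho^2}.$$
Note that $\rho\le3\gamma\le p\le1/2$.

Let $\mathcal X=[n]$. Give each point an independent uniform *block* $z(x)\in[B]$. The target is $f(x)=\min\{z(x),2\}$, and $\mathbf D$ is uniform on the pairs $(x,f(x))$.

Given $z$, define a product distribution $P_b$ on $[k]^{\mathcal X}$ for each *type* $b\in[B]$:

- If $z(x)=b$, the label at $x$ is $f(x)$ with probability $1/2$, and otherwise a uniform filler.
- If $z(x)\ne b$, the label at $x$ is the wrong real label $3-f(x)$ with probability $p$, and otherwise a uniform filler.

Define $Q_b$ in the same way, with $p-\rho$ in place of $p$. For each type $b$, draw $M$ *decoys* from $P_b$ and $L$ *hidden* hypotheses from $Q_b$, all independently given $z$. Let $\mathcal G$ be the indexed family of decoys, and let $\mathcal H$ consist of all the hypotheses drawn. Their number is $B(M+L)\le k^{10r+1}$.

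**Lemma 11.** *With probability at least $1-1/k$, the distribution $\mathbf D$ is $\gamma$-realizable.*

*Proof.* Condition on $z$, and fix $x$ and $\ell\ne f(x)$. Consider the average of $\sigma_h(x,f(x),\ell)$ over the $BL$ hidden hypotheses. If $\ell$ is real, its expectation is
$$\frac1{2B}-\frac{B-1}B(p-\rho)=\gamma+\frac\gamma B.$$
If $\ell$ is a filler, its expectation is at least $1/(2B)-1/q\ge2\gamma$. By Hoeffding's inequality, the average is below $\gamma$ with probability at most
$$\exp\big(-L\gamma^2/(2B)\big)\le\exp(-k^{r-3})\le k^{-2r-2}.$$
A union bound over at most $nk=k^{2r+1}$ pairs completes the proof. ∎

**Lemma 12.** *With probability at least $1-1/k$, we have $d_{DS}(\mathcal H)\le13r$.*

*Proof.* Put $t=13r$. Suppose that $F$ witnesses the DS dimension on more than $t$ points, which are necessarily distinct. Choose $u\in F$ with as many fillers as possible.

We claim that $u$ has at most one real coordinate. Suppose that it is real at two points $x,x'$. By maximality, a neighbor of $u$ at a real coordinate has the other real label there, and again has the maximum number of fillers. Repeating this step shows that all four real patterns occur on $x,x'$. A hypothesis that is correct at both points forces $z(x)=z(x')$. A hypothesis that is correct at $x$ and has the wrong real label at $x'$ forces $z(x)\ne z(x')$. This contradiction proves the claim.

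Hence $u$ has fillers at some $t$ points $x_1,\dots,x_t$. Its neighbors at these coordinates come from distinct hypotheses $h_1,\dots,h_t$, where $h_i$ agrees with $u$ at every $x_j$ with $j\ne i$.

Condition on $z$, and fix the $t$ points, the $t$ fillers, and $t$ distinct indices of hypotheses. The $t(t-1)$ required agreements are independent, and each has probability at most $1/q$. By a union bound, such a configuration exists with probability at most
$$\big(n\cdot q\cdot k^{10r+1}\cdot q^{-(t-1)}\big)^t=\big(k^{12r+1}q^{2-t}\big)^t.$$
Since $k\ge800$, we have $q\ge k^{0.999}$. Since $r\ge5$, we have $0.999(13r-2)\ge12r+2$. The probability is therefore at most $k^{-t}$. ∎

### C.2 Hidden hypotheses rarely beat the decoys

For a query $w$, write $w(\mathcal G)=\max_{g\in\mathcal G}w(g)$.

**Lemma 13** (**Net**). *With probability at least $1-1/k$ over $z$ and $\mathcal G$, every query $w$ and every type $b$ satisfy*
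$$P_b\{g:w(g)>w(\mathcal G)\}\le L^{-7}.$$

*Proof.* Fix $z$ and $b$. Identify $g$ with the vector $(\mathbb 1[g(x)=\ell])_{x,\ell}\in\mathbb R^{nk}$. As $w$ and $\tau$ vary, the events $\{g:w(g)>\tau\}$ are halfspaces, so their VC dimension is at most $nk+1$. Apply Lemma 3(a) to the $M$ decoys of type $b$, with $\beta=1/L$ and
$$\Lambda=(nk+1)\ln(2M+1)+\ln(4L)\le23kL^2\ln L\le L^3/4.$$
The last step uses $L\ge k^5$ and $k\ge800$. For $\tau=w(\mathcal G)$ the event contains no decoy, so its probability is at most $4\Lambda/M\le L^{-7}$. The total failure probability over all types is at most $B/L\le1/k$. ∎

**Lemma 14** (**Heavy and light pairs**). *Fix $z$, $b$, a query $w$, and a number $\tau$ with $P_b\{g:w(g)>\tau\}\le L^{-7}$. Let $\epsilon_0=(1+1/B)\rho/q$. Then*
$$Q_b\{h:w(h)>\tau+\epsilon_0\}\le2L^{-3}.$$
*If $w$ is a list of at most $K$ examples, then $Q_b\{h:w(h)>\tau\}\le L^{-3}$.*

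*Proof.* Call a pair $(x,\ell)$, with $\ell$ a filler, *heavy* if $w(x,\ell)\ge1/K$ and *light* otherwise. Let $K_x$ be the number of heavy pairs at $x$. Then $K_x\le q$ and $\sum_xK_x\le K$.

Generate $h\sim Q_b$ as follows. Draw $g\sim P_b$. Independently at each point where $g$ has the wrong real label, replace that label with probability $\rho/p$ by a uniform filler. At a point outside block $b$, each particular filler arises by replacement with probability $\rho/q$.

Let $h'$ be obtained from $g$ by making only those replacements that produce heavy pairs. Let $Z$ be the total weight of the light pairs produced by replacements. Since weights are nonnegative,
$$w(h)\le w(h')+Z.\tag{3}$$

*Heavy pairs.* The law $P'$ of $h'$ is a product distribution, and it agrees with $P_b$ on block $b$. At any other point $x$, each heavy filler gains probability $\rho/q$, and the real label loses $K_x\rho/q$. The $\chi^2$-divergence at $x$ is thus
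$$\chi_x^2=K_x\frac{(\rho/q)^2}{(1-p)/q}+\frac{(K_x\rho/q)^2}p\le\frac{K_x\rho^2}q\Big(2+\frac1p\Big)=\frac{2BK_x\rho^2}q.$$
It follows that
$$\mathbb E_{P_b}\Big[\Big(\frac{dP'}{dP_b}\Big)^2\Big]=\prod_{x:\,z(x)\ne b}(1+\chi_x^2)\le\exp\Big(\frac{2BK\rho^2}q\Big)=L.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P[w(h')>\tau]\le\sqrt{L\cdot L^{-7}}=L^{-3}.\tag{4}$$

*Light pairs.* The variable $KZ$ is a sum of independent $[0,1]$-valued terms, one for each point. Its mean is at most $\nu=K\rho/q=\ln L/(2B\rho)$, and $K\epsilon_0=(1+1/B)\nu$. The Chernoff bound gives
$$\mathbb P[Z>\epsilon_0]\le\exp\Big(-\frac\nu{3B^2}\Big)=L^{-1/(6B^3\rho)}\le L^{-3},\tag{5}$$
because $\rho\le3/(100B^3)$.

The first claim follows from (3), (4) and (5). In a list of at most $K$ examples, every pair of positive weight has weight at least $1/K$. Then $Z=0$, and the second claim follows from (3) and (4). ∎

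### C.3 Votes over decoys are inaccurate

**Lemma 15.** *With probability at least $1-1/k$, every weighted plurality vote of at most $L$ decoys has error at least $1/(64B^2)$ under $\mathbf D$.*

*Proof.* Fix a set $I$ of $L$ decoy indices; smaller sets are covered by allowing zero weights. Let $\xi_j(x)$ indicate that decoy $j$ has a real label at $x$. The vectors $(z(x),(\xi_j(x))_{j\in I})$, for $x\in[n]$, are independent with a common law $P$.

For a probability vector $\lambda$ on $I$ and a type $b$, let $s_j=-1$ if decoy $j$ has type $b$, and $s_j=1$ otherwise. Define
$$E_{\lambda,b}=\Big\{z=b,\ \ \sum_{j\in I}s_j\lambda_j\xi_j>0\Big\}.$$
If the vector of $x$ lies in $E_{\lambda,b}$, then the wrong real label has strictly more weight than $f(x)$, so the vote errs at $x$.

Given $\lambda$, choose a type $b$ of total weight at most $1/B$, and condition on $z=b$. The $\xi_j$ are then independent, and
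$$\mathbb E\sum_js_j\lambda_j\xi_j\ge\Big(1-\frac1B\Big)p-\frac1{2B}=0.$$
Let $V$ be this sum minus its mean. Each $\xi_j$ has variance $v_j\ge p(1-p)\ge1/(4B)$, and fourth central moment at most $v_j\le4Bv_j^2$. Expanding the fourth power gives $\mathbb EV^4\le4B(\mathbb EV^2)^2$, and $\mathbb EV^2>0$. Since $\mathbb EV=0$, the Hölder and Cauchy–Schwarz inequalities yield
$$\frac{(\mathbb EV^2)^3}{\mathbb EV^4}\le(\mathbb E|V|)^2=4(\mathbb EV_+)^2\le4\,\mathbb EV^2\cdot\mathbb P[V>0].$$
Thus $\mathbb P[V>0]\ge1/(16B)$. Removing the conditioning gives $P(E_{\lambda,b})\ge1/(16B^2)$.

Homogeneous halfspaces in $\mathbb R^L$ have VC dimension $L$, so the family of all $E_{\lambda,b}$ has $\Pi(2n)\le B(2n+1)^L$. There are at most $(BM)^L$ sets $I$. Apply Lemma 3(a) to each, with $\beta=k^{-1}(BM)^{-L}$ and $\Lambda=15L\ln L$. Here
$$\frac{4\Lambda}n=\frac{60\ln L}L\le\frac1{32B^2}.$$
With probability at least $1-1/k$, for all $I$ and $\lambda$ simultaneously, the chosen event has empirical measure at least
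$$\frac12\Big(\frac1{16B^2}-\frac1{32B^2}\Big)=\frac1{64B^2}.$$
Since $\mathbf D$ is uniform on the $n$ points, this bounds the error from below. ∎

### C.4 Proof of Theorem 8

**Parameters.** For parts 1 and 2, take $B=2$. Then $\rho=3\gamma$, and
$$\epsilon_0=\frac{4.5\gamma}q\le\frac{5\gamma}k,\qquad K=\frac{qr\ln k}{36\gamma^2}\ge\frac{rk\ln k}{40\gamma^2}.$$
For part 3, take $B=\lceil5/\eta\rceil$, so that $5\le B\le6/\eta$. Then $\gamma\le(\eta/30)^3\le1/(100B^3)$, and
$$\epsilon_0=\frac{(B+1)^2}{B(B-1)}\cdot\frac\gamma q\le\Big(1+\frac4B\Big)\Big(1+\frac3k\Big)\frac\gamma k\le\Big(1+\frac5B\Big)\frac\gamma k\le(1+\eta)\frac\gamma k.$$

**The weak learner.** Define the *tolerance* of a query to be $\epsilon_w$ for the accurate oracle and $0$ for the ERM oracle. For the PAC learner, on a list of length $s$, define it to be $\sqrt{d\ln k/s}$.

The learner $\mathcal W$ returns the first decoy that maximizes $w$ over $\mathcal G$, provided its accuracy is within the tolerance of the best in $\mathcal H$. Otherwise it returns the first maximizer over $\mathcal H$. In the first two cases, $\mathcal W$ is valid by definition. In the third, Hoeffding's inequality and $|\mathcal H|\le k^d$ show that its excess error on $s$ independent examples is at most
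$$\sqrt{d\ln k/s}+\sqrt{2\ln(2k^d/\delta)/s}$$
with probability at least $1-\delta$. Hence it is a standard PAC learner.

By the assumptions of the theorem, each query either has tolerance at least $\epsilon_0$ or is a list of at most $K$ examples.

**The decoy run.** Run the booster with the same inputs, but answer every query with the first maximizing decoy. The queries of this *decoy run*, of which there are at most $L$, are determined by $z,\mathcal G,S,\mathcal R$. This remains true if the booster is told $\mathbf D$.

Condition on these four variables, and suppose that the conclusion of Lemma 13 holds. The hidden hypotheses still have the laws $Q_b$. Apply Lemma 14, with $\tau=w(\mathcal G)$, to each query $w$ of the decoy run and each hidden hypothesis. Except with probability
$$L\cdot BL\cdot2L^{-3}\le1/k,$$
every answer in the decoy run is within its tolerance. By induction on the calls, the run with $\mathcal W$ then coincides with the decoy run.

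**The error.** In parts 2 and 3, the output is then a vote of at most $L$ decoys. Except with probability $1/k$, Lemma 15 bounds its error from below by $1/(64B^2)$. This is $1/256$ in part 2, and at least $\eta^2/2304$ in part 3.

In part 1 we have $B=2$, so $f=z$ and $p=1/2$. At every point, a decoy of type $b$ has label $b$ with probability $1/2$, and a uniform filler otherwise. Thus $\mathcal G$ is independent of $f$. The output of the decoy run is a function of $\mathcal G,S,\mathcal R$. Given these, the values of $f$ at the points outside $S$ are independent and uniform on $\{1,2\}$. There are at least $n-L=(1-1/L)n$ such points. By Hoeffding's inequality, the error is at least $0.49$ except with probability $1/k$.

**Fixing the instance.** Include the failure events of Lemmas 11, 12 and 13. With probability at least $1-5/k\ge0.99$ over the construction, $S$ and $\mathcal R$, the distribution is $\gamma$-realizable, $d_{DS}(\mathcal H)\le d$, and the error is as claimed. Some outcome of the construction therefore has conditional probability at least $0.99$ for this event. This outcome gives the required $\mathcal H$, $\mathcal W$ and $\mathbf D$. ∎

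### C.5 Proof of Theorem 10

**The construction.** Let $q=k-2$ and $\mathcal X=[n]$, with $n$ sufficiently large in terms of $m$. For each $x$, draw a target label $f(x)\in\{1,2\}$, a color $a(x)\in[J]$ and a filler $\phi(x)$, all independently and uniformly. Let $\mathbf D$ be uniform on the pairs $(x,f(x))$.

The decoys are all functions that equal a constant $s\in\{1,2\}$, except for fillers at no more than $d-1$ points. For $s\in\{1,2\}$ and $j\in[J]$, define the hidden hypothesis
$$h_{s,j}(x)=\begin{cases}\phi(x)&\text{if }f(x)\ne s\text{ and }a(x)=j,\\ s&\text{otherwise.}\end{cases}$$
At each $x$, the uniform vote over these $2J$ hypotheses gives weight $1/2$ to $f(x)$, weight $(J-1)/(2J)$ to $3-f(x)$, and weight $1/(2J)$ to $\phi(x)$. Since $J\ge2$, its margin is $1/(2J)\ge\gamma$.

**Dimensions.** No hypothesis takes both real labels, and distinct hidden hypotheses never have fillers at the same point. Suppose that the restriction to $d+1$ points contains a product of two-element sets.

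If one of these sets is $\{1,2\}$, then each of the others consists of two fillers. Some hypothesis then has fillers different from $\phi$ at $d$ points, so it is neither hidden nor a decoy. Otherwise every set contains a filler. An all-filler pattern and one of its neighbors then come from two distinct hypotheses that share $d$ filler points. Both must be hidden, which is again impossible. Hence $d_N\le d$.

Now fix $t=2d+1$ labeled examples with distinct points. The decoys give at most $2\sum_{i<d}\binom ti\le2^t-2t$ agreement patterns. At most $t$ hidden hypotheses have a filler at one of these points, and the others agree there with constant decoys. The total is less than $2^t$, so the graph dimension is at most $2d$.

**Hiding.** Define the oracle and the decoy run as in Section C.4. Condition on $f,S,\mathcal R$, which fixes the queries of the decoy run. Fix such a query $w$ and a hidden hypothesis $h=h_{s,j}$, and let
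$$Y_x=w(x,h(x))\,\mathbb 1[h(x)\text{ is a filler}].$$
These variables are independent. Each particular filler occurs at each point with probability at most $1/(Jq)$, so $\sum_x\mathbb EY_x\le1/(Jq)$.

For a set $I$ of fewer than $d$ points, the function that copies $h$ on $I$ and equals $s$ elsewhere is a decoy. Its accuracy is at least $w(h)-\sum_{x\notin I}Y_x$. If $h$ beats every decoy by more than $\epsilon_w$, then $\sum_{x\notin I}Y_x>\epsilon_w$ for all such $I$. Summing over one index at a time gives
$$\sum_{x_1,\dots,x_d\text{ distinct}}Y_{x_1}\cdots Y_{x_d}>\epsilon_w^d.$$
By independence, the left side has expectation at most $(Jq)^{-d}$. Markov's inequality bounds the probability of this event by $(Jq\epsilon_w)^{-d}$.

If $w$ is a list of at most $m_w$ examples, then $\sum_x\mathbb P[Y_x>0]\le m_w/(Jq)$. For $h$ to strictly beat every decoy, at least $d$ of the $Y_x$ must be positive. This has probability at most $(m_w/(Jq))^d/d!$.

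In either case, a union bound over $T$ queries and $2J$ hidden hypotheses shows that the true run equals the decoy run with probability at least $0.9$. The decoy run depends on $f$ only through $S$. For large $n$, Hoeffding's inequality shows that its output has error at least $0.49$ with probability at least $0.9$. Both events hold with probability at least $0.8$, and averaging over $(f,a,\phi)$ gives a fixed instance with the same guarantee. ∎
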